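# Two Kinds of Operator Induction: the Joint Universal Distribution Competes with Every Computable Learner on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

Solomonoff gave two ways to predict the answer to a question from an unordered set of question–answer pairs. The first conditions a universal mixture of joint distributions. The second uses a universal mixture of conditional distributions. He asked whether the first has any advantage. We show that it has a large one. Assume only that the pairs are independent and identically distributed; their distribution need not be computable. If the description length of some computable learning method, plus its expected excess logarithmic loss on $N$ questions, is $R$, then the expected excess loss of the first solution is at most $R+O((1+\sqrt R)\log^5N)$. The constant depends only on the reference machine. For binary answers, a randomized guessing rule based on the first solution makes at most $O(N^{3/4}\log^2N)$ more expected mistakes than any fixed computable classification method. Hence, on average over the $N$ questions, the first solution learns every class of finite VC dimension that has a computable empirical risk minimizer, at a rate independent of the source. The second solution has no such rate for any class of infinite Littlestone dimension, not even for noiseless thresholds.

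*Keywords: algorithmic probability, universal distribution, operator induction, generative and discriminative learning, VC dimension, proof of convergence*

## 1. INTRODUCTION

In operator induction we are given pairs $(Q_i,A_i)$ and a new question, and we want a probability distribution on its answer. Solomonoff [1] proposed two solutions. The first models whole pairs with the universal distribution for unordered sets [2], and then conditions on the new question. The second models only the dependence of answers on questions. At the end of [1] he asks whether the first has any advantage, since it appears to spend effort on regularities among the questions that are never used.

His convergence theorem makes the first solution look much the weaker. It bounds the error of the second by the description length of the rule that produces the answers. It bounds the error of the first by the description length of the whole source, questions included. If the questions are photographs, this length is enormous, and there may be no finite description at all.

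Behind this lies a larger problem. Statistical learning theory has methods that work however complex the source is. Does a universal prior on *hypotheses* do as well as these *methods*, even when none of its hypotheses is true?

We will show that for independent, identically distributed pairs the first solution does, up to lower order terms in the expected total loss. The description length of the source is replaced by the description length and loss of any computable learning method. The second solution does not have this property.

Section 2 defines the two solutions, states two convergence theorems for the first, and relates them to earlier work. Section 3 proves them. Section 4 applies them to classes of finite VC dimension and shows where the second solution fails.

## 2. OPERATOR INDUCTION

### 2.1. The problem and two solutions

Questions and answers are finite strings. An *example* is a pair $X=(Q,A)$. A *source* is any probability distribution $\pi$ on examples, and $X_1,X_2,\dots$ are drawn independently from it. Write
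$$D_n=(X_1,\dots,X_n),\qquad V_n=(D_{n-1},Q_n),\qquad \pi(D_n)=\prod_{i\le n}\pi(X_i).$$
Thus $V_n$ is what we know when we must predict $A_n$. Logarithms are natural, $K$ is prefix complexity in bits, and *enumerable* means computably approximable from below [3].

Let $P_1,P_2,\dots$ be a standard effective list of the enumerable semimeasures on examples, and let $\alpha_j=2^{-K(j)}$. The first solution, equations (6) and (9) of [1], is
$$\xi(D_n)=\sum_j\alpha_j\prod_{i\le n}P_j(X_i),\qquad \xi(a|V_n)=\frac{\xi(V_n,a)}{\xi(V_n)},\tag{1}$$
where $\xi(V_n)=\sum_a\xi(V_n,a)$. Any enumerable weights with sum at most 1 and $\alpha_j\ge\mathrm{const}\cdot2^{-K(j)}$ would serve equally well.

Let $O_1,O_2,\dots$ list the enumerable conditional semimeasures. The second solution, equation (10) of [1], is
$$\zeta(D_n)=\sum_j\alpha_j\prod_{i\le n}O_j(A_i|Q_i),\tag{2}$$
with $\zeta(a|V_n)$ normalized in the same way.

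We measure the total error on the first $N$ questions by
$$\mathcal E_N(\xi,\pi)=\sum_{n=1}^N\mathbb E\,\mathrm{KL}\big(\pi(\cdot|Q_n)\,\big\|\,\xi(\cdot|V_n)\big).$$
This is the expected excess logarithmic loss. It also bounds the expected total squared error in the probabilities of the answers.

### 2.2. Convergence theorems

A *learner* is an enumerable function $\lambda\ge0$ on finite sequences of examples such that $\lambda(\text{empty})\le1$ and
$$\sum_a\lambda(D,(q,a))\le\lambda(D)\quad\text{for all }D,q.$$
These are the chronological semimeasures of [4, 5]. Any algorithm that computes probabilities for $A_n$ from $V_n$ gives a learner, by multiplying its probabilities. It may store examples, fit parameters, or do anything else. Its total error is
$$R_N(\lambda,\pi)=\mathbb E\log\frac{\prod_{n\le N}\pi(A_n|Q_n)}{\lambda(D_N)}\in[0,\infty].$$
The learners can be effectively listed as $\lambda_1,\lambda_2,\dots$, and $K(\lambda)$ is the least $K(i)$ with $\lambda_i=\lambda$.

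The first solution is nearly as accurate as every learner. More exactly:

**Theorem 1.** *There is a constant $C$, depending only on the reference machine, with the following property. For any source $\pi$, learner $\lambda$ and $N\ge2$, put $R=R_N(\lambda,\pi)+K(\lambda)\log2$. Then*
$$\mathcal E_N(\xi,\pi)\le R+C(1+\sqrt R)\log^5N.\tag{3}$$

Suppose, for example, that the answers come from a stochastic rule $\mu(a|q)$ with a $k$-bit self-delimiting description. Then the error is at most $k\log2+O(\sqrt k\log^5N)$, *whatever the distribution of the questions*. We may also take $\lambda=\zeta$. So any bound on $R_N(\zeta,\pi)$, the quantity controlled by the dominance argument of [1], carries over to the first solution, with the extra term in (3).

Small logarithmic loss relative to a competitor need not mean few wrong guesses relative to it. For classification we therefore need a second theorem. Let the answers be 0 or 1. At the $n$th question, guess 1 with probability $\varphi_n(\xi(1|V_n))$ and otherwise guess 0, where
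$$\varphi_n(x)=\tfrac12+\sqrt n\,(x-\tfrac12),\quad\text{truncated to }[0,1].$$
Let $M_N(\xi,\pi)$ be the expected number of mistakes on $N$ questions. For a program $\Gamma$ of length $|\Gamma|\ge1$, let $M_N(\Gamma,\pi)$ be the expected number of $n\le N$ for which $\Gamma(V_n)$ fails to output $A_n$.

**Theorem 2.** *There is a constant $C$, depending only on the reference machine, such that for any source $\pi$ with binary answers, any program $\Gamma$ and any $N\ge2$,*
$$M_N(\xi,\pi)\le M_N(\Gamma,\pi)+\sqrt{N(|\Gamma|+1)}+CN^{3/4}\log^2N.\tag{4}$$

### 2.3. Earlier results

The bound of [1] for unordered sets, and Young's recent version of it [6], require the source to belong to the mixture. The sequential universal distribution competes with computable predictors even on uncomputable data [7, 8]. Ryabko [9] shows that, for any class of sources on a finite alphabet and any predictor, some discrete prior on the class comes within $O(\log N)$ of that predictor.

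These results concern the loss on *all* the data. They do not separate the loss on the answers from the loss on the questions. The conditional in (1) is a ratio of enumerable quantities, so the usual dominance argument does not apply to it.

This difficulty has been studied for the sequential distribution with arbitrary questions. Lattimore, Hutter and Gavane [10] prove convergence of the normalized distribution when the answers are computable and deterministic, and ask about stochastic answers; see also [11]. Bauwens and Kuznetsov [12] obtain rates in the deterministic case and show that the total error can be unbounded. Our theorems concern the unordered distribution and require independent examples. In return they allow noisy and uncomputable answers, and comparison with any learner. Theorem 2 may be contrasted with Grünwald and Langford's examples [13] of inconsistent Bayesian classification under misspecification.

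One can of course compete with all learners by mixing over them [4, 5]:
$$\Lambda=\sum_i2^{-K(i)}\lambda_i.$$
The content of Theorem 1 is that (1) does almost as well, although none of its components learns anything.

## 3. CONVERGENCE PROOF

We watch $\xi$ being enumerated. Whenever the current approximation does badly on some source, we give that source more weight. Since $\xi$ is universal, it must eventually contain a fixed fraction of this weight. If some source were predicted badly in the limit, we would accumulate a whole prior of sources, each predicted badly at the moment it was added. We will show that no such prior exists.

Playing against an enumeration is a standard technique [12, 14], and building a prior from poorly covered sources is related to the construction in [9]. The main work is the impossibility proof in Sections 3.2–3.5.

### 3.1. Reduction to finite schedules

Choose computable rational approximations $\alpha_{j,s}\uparrow\alpha_j$ and $P_{j,s}\uparrow P_j$, given by a finite table at each stage $s$. Using them in (1) defines $\xi_s$. Call a source *simple* if it has finite support and rational probabilities.

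An *$(N,c)$-schedule* consists of stages $s_1<\dots<s_S$, simple sources $\pi_1,\dots,\pi_S$, and positive weights $w_t$ with sum 1, such that
$$\xi_{s_t}(D_n)\ge c\sum_{t'\le t}w_{t'}\pi_{t'}(D_n)\quad\text{for all }t\le S,\ 1\le n\le N,\ D_n.\tag{5}$$

**Lemma 1.** *For integers $N\ge2$, $1\le m\le N$, $\kappa\ge1$ and simple $\pi$, let $\Phi_s(N,m,\kappa,\pi)$ be a real number, uniformly computable on a decidable domain. Suppose it is defined for all large $s$ and tends to $\Phi(N,m,\kappa,\pi)$. Suppose also that*
$$\sum_tw_t\Phi_{s_t}(N,m,\kappa,\pi_t)\le0$$
*for every $(N,N^{-\kappa})$-schedule on which the terms are defined. Then there is a single $\kappa$ such that $\Phi(N,m,\kappa,\pi)\le1$ for all $N$, $m$ and simple $\pi$.*

*Proof.* Fix computable positive rationals $w(\pi)$ with $\sum_\pi w(\pi)\le1$. Fix also a computable list in which each simple source occurs infinitely often.

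For each $(N,m,\kappa)$ run the following process. At stage $s$, take the $s$th source $\pi$ of the list. Accept it, with weight $w(\pi)$, if both of these tests succeed:

* (a) $\Phi_s(N,m,\kappa,\pi)$ is defined, and a computed approximation to within $1/2$ exceeds $1/2$.
* (b) On every $D_n$ with $1\le n\le N$ and $\pi(D_n)>0$, $\xi_s(D_n)$ is at least $N^{-\kappa}$ times the weighted sum of the accepted sources, including this one.

Stop when the total accepted weight is at least 1.

By induction and monotonicity of $\xi_s$, the inequality in (b) holds for all $D_n$ at each acceptance. If the process stopped, dividing the weights by their total would give a schedule with every $\Phi_{s_t}>0$. So it never stops.

Let $u_{N,m,\kappa}(\pi)$ be $w(\pi)$ plus all the weight ever accepted for $\pi$. Its sum over $\pi$ is at most 2. Thus $\sum_{N,m,\kappa}(Nm\kappa)^{-2}u_{N,m,\kappa}(\pi)$ is enumerable and summable in $\pi$. By the coding theorem [3] it is $O(2^{-K(\pi)})$. An index of $\pi$ in the list $P_j$ is computable from $\pi$, so for some constant $c_0>0$,
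$$\xi(D)\ge c_0(Nm\kappa)^{-2}\sum_\pi u_{N,m,\kappa}(\pi)\pi(D).$$
Choose $\kappa\ge4$ with $c_02^{\kappa-4}\ge2\kappa^2$. The coefficient is then at least $2N^{-\kappa}$.

For a fixed $\pi$, test (b) involves finitely many $D_n$, so it succeeds at all large stages. If $\Phi(N,m,\kappa,\pi)>1$, so does test (a). Then $\pi$ is accepted repeatedly until the process stops, a contradiction. ∎

### 3.2. A consequence of symmetry

Fix an $(N,c)$-schedule with $N\ge2$ and $c\le1/2$. We index its stages by $t$, writing $\xi_t$ for $\xi_{s_t}$, and likewise $\alpha_{j,t}$ and $P_{j,t}$. Put $\ell=\log(N/c)$. The sign $\lesssim$ hides only absolute constants.

Let $W$ be the following probability law: choose $\tau=t$ with probability $w_t$, then draw the examples independently from $\pi_\tau$. In the analysis of a schedule, expectations and entropies refer to $W$. Sums over values $v$ of $V_n$ are restricted to $W(v)>0$. Condition (5) becomes
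$$\xi_t(D_n)\ge c\,W(D_n,\tau\le t).\tag{6}$$
We want to compare $\xi_\tau(\cdot|V_n)$ with the Bayes predictor $W(\cdot|V_n)$.

Put $H_n=H(A_n|V_n)$ and $H_*=H(A_1|Q_1,\tau)$. By exchangeability $H_n$ is nonincreasing, and $H_n\ge H_*$. The total error of the Bayes predictor is
$$R_W=\sum_{n\le N}(H_n-H_*).$$

Fix an integer $r$ with $1\le r\le N$. Put $\beta_r=1/r$ if $r<N$, put $\beta_N=0$, and let
$$G=r+\beta_rR_W.$$
Let $k_n$ be the largest power of 2 not exceeding $\lceil n/r\rceil$, and let $\delta_n=H_n-H_{n+k_n-1}$. Then
$$\sum_{n\le N}\frac1{k_n}\lesssim\ell r,\qquad\sum_{n\le N}\delta_n\le\beta_rR_W.\tag{7}$$

The first bound follows from $k_n\ge n/(2r)$. The second is trivial if $r=N$. Otherwise, note that $H_j-H_{j+1}$ contributes to $\delta_n$ only if $1\le j-n+1<n/r$. This happens for at most $\min(j,N)/r$ values of $n\le N$. Summation by parts gives $\sum_j\min(j,N)(H_j-H_{j+1})\le R_W$, which proves (7).

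For nonnegative vectors indexed by answers, write
$$h(u,u')=\sum_a\big(\sqrt{u(a)}-\sqrt{u'(a)}\big)^2.$$
This function is jointly convex and homogeneous, $\sqrt h$ is a metric, and $h(u,u')\le\|u-u'\|_1$. For probability vectors, $|u(a)-u'(a)|^2\le h(u,u')\le\mathrm{KL}(u\|u')$.

Write $|u|$ for total mass, and define
$$\Delta_v(u)=h\big(u,\,|u|\,W(\cdot|v)\big).$$
The properties just listed give
$$\Delta_v(u+u')\le\Delta_v(u)+\Delta_v(u'),\qquad\Delta_v(u)\le2|u|,\qquad\Delta_v(u')\le2\Delta_v(u)+8\|u-u'\|_1.\tag{8}$$

The next lemma concerns mass that stays below $W$ for $k$ more examples. Such mass predicts almost like $W$, even after it is cut into intervals of an arbitrary ordered label. The use of the chain rule resembles that in information-theoretic proofs of de Finetti theorems [15].

**Lemma 2.** *Let $n\le N$ and $1\le k\le k_n$. Let $\rho$ be a finitely supported measure on $(\sigma,D_{n+k-1})$, where $\sigma$ is an integer. Suppose that $\rho$ is invariant under permutations of $X_n,\dots,X_{n+k-1}$, and that its marginal on $D_{n+k-1}$ is at most that of $W$. For each $v$, let $\mathcal J_v$ be a family of at most $B$ disjoint intervals. Then*
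$$\sum_v\sum_{J\in\mathcal J_v}\Delta_v\big(\rho(V_n=v,\ A_n=\cdot,\ \sigma\in J)\big)\lesssim\delta_n+\frac{|\rho|}k\log(2BN)+N^{-2}.$$

*Proof.* Assume $\rho\ne0$. Let $U=(D_{n-1},Q_n,\dots,Q_{n+k-1})$. For each value $u$ of $U$, partition the integers into at most $2Bk+1$ *cells*. These are the $i/(Bk)$-quantiles of $\sigma$ given $u$, for $1\le i\le Bk$, taken as singletons, and the gaps that remain. Each gap has mass at most $\rho(U=u)/(Bk)$. Let $Z$ be the number of the cell containing $\sigma$. It is unchanged by permutations of the last $k$ examples.

An interval is a union of whole cells and parts of at most two gaps. Over all $u$ and $J$, these parts have total mass at most $2|\rho|/k$. By (8) they contribute at most $4|\rho|/k$.

For the whole cells, put $\bar\rho=\rho/|\rho|$. Compare the $\bar\rho$-law of $(Z,D_{n+k-1})$ with the product of the uniform law on $2Bk+1$ values and $W$. The density is at most $(2Bk+1)/|\rho|$, so the divergence is at most
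$$L=\log\frac{2Bk+1}{|\rho|}.$$

Expand this divergence by the chain rule, revealing $(Z,U)$ first and then the $k$ answers. Some answer, say $A_{n+i}$, contributes at most $L/k$. Exchange positions $n$ and $n+i$, which preserves both laws. With $Y=(U,A_{n+1},\dots,A_{n+i})$ we obtain
$$\mathbb E_{\bar\rho}\,h\big(\bar\rho(A_n=\cdot|Y,Z),\,W(A_n=\cdot|Y)\big)\le L/k.$$

Split the mass of the whole cells according to $(Y,Z)$. By subadditivity, the triangle inequality and $\rho(Y=y)\le W(y)$, their contribution is at most
$$\frac{2|\rho|L}k+2\sum_yW(y)\,h\big(W(A_n=\cdot|y),\,W(\cdot|v)\big)\le\frac{2|\rho|L}k+2\big(H_n-H(A_n|Y)\big).$$
Here $v$ is the value of $V_n$ contained in $y$.

The variable $Y$ is a function of $Q_n$ and $n+k-2$ other examples, so $H(A_n|Y)\ge H_{n+k-1}$. The last term is therefore at most $2\delta_n$. Finally, $|\rho|L\le|\rho|\log((2Bk+1)N^2)+N^{-2}$. ∎

### 3.3. The stages follow the Bayes predictor

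The approximations $\xi_t$ need not lie below $W$. We will cut their relevant parts into pieces to which Lemma 2 applies.

**Lemma 3.** $\displaystyle\sum_{n\le N}\mathbb E\,h\big(\xi_\tau(\cdot|V_n),\,W(\cdot|V_n)\big)\lesssim\ell^4G.$

*Proof.* **Step 1: one measure for all stages.** Put $\alpha_{j,0}=P_{j,0}=0$. Define a measure $\nu$ on a finite set of tuples
$$(j,e_0,(X_1,e_1),\dots,(X_{2N},e_{2N}))$$
as follows. For $1\le e_0\le S$, the pair $(j,e_0)$ has mass $\alpha_{j,e_0}-\alpha_{j,e_0-1}$. Given this pair, the $(X_i,e_i)$ are independent. Each equals $(x,e)$ with probability $P_{j,e}(x)-P_{j,e-1}(x)$, for $1\le e\le S$. The remaining probability goes to $(x_0,S+1)$, where $x_0$ is a fixed example.

Put $\sigma_n=\max(e_0,\dots,e_n)$. Then for $t\le S$,
$$\xi_t(D_n)=\nu(D_n,\sigma_n\le t).$$

**Step 2: nested parts.** Fix $T>0$. Call a measure $\rho\le\nu$ *$n$-admissible* if
$$\rho(V_n=v,\ \sigma_n\ge t)\le T\,W(V_n=v,\ \tau\ge t)\quad\text{for all }v\text{ and }1\le t\le S+1.\tag{9}$$
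These measures form a compact convex set, invariant under permutations of the first $n-1$ pairs $(X_i,e_i)$. Since $\sigma_n\le\sigma_{n+1}$, an $(n+1)$-admissible measure is $n$-admissible.

Put $\rho_n=0$ for $n>2N$. For $n=2N,\dots,1$ in turn, choose an $n$-admissible $\rho_n\ge\rho_{n+1}$ of largest total mass. By averaging, we may take it invariant under permutations of the first $n-1$ pairs. The numbers $\gamma_n=|\rho_n|/T$ are nonincreasing and lie in $[0,1]$.

For a value $v$ of $V_n$, let $b(v)$ be the least $t$ for which $\rho_n$ gives equality in (9). It exists, because both sides vanish at $t=S+1$. For $t\le S$ we have
$$\xi_t(v,\cdot)=\rho_n(v,\cdot,\sigma_n\le t)\qquad\text{if }t<b(v),\tag{10}$$
$$\xi_t(v)\ge T\,W(v,\ b(v)\le\tau\le t)\qquad\text{if }t\ge b(v).\tag{11}$$
If (10) failed, we could add a little mass at a point with $V_n=v$ and $\sigma_n\le t$ without violating (9), contrary to maximality. For (11), subtract inequality (9) at $t+1$ from the equality at $b(v)$.

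**Step 3: the error of these parts.** Put $F_n(v)=\max_{t\le S}\Delta_v(\rho_n(v,\cdot,\sigma_n\le t))$. We claim that
$$\frac1T\sum_{n\le N}\sum_vF_n(v)\lesssim\ell^2G.\tag{12}$$

For each $v$ take a maximizing $t=t(v)$, and replace the vector $\rho_n(v,\cdot,\sigma_n\le t)$ by $\rho_{n+1}(v,\cdot,\sigma_{n-1}\le t)$. Summed over $v$, the change in $\|\cdot\|_1$ is at most
$$|\rho_n|-|\rho_{n+1}|+\rho_{n+1}(\sigma_n>\sigma_{n-1})\le T(\gamma_n-\gamma_{n+1}+1/n).$$
Indeed, $\sigma_n>\sigma_{n-1}$ requires $e_n$ to be the strict maximum of $e_1,\dots,e_n$, and $\rho_{n+1}$ is symmetric in these.

Now write
$$\rho_{n+1}=\sum_{k<k_n}(\rho_{n+k}-\rho_{n+2k})+\rho_{n+k_n},$$
where $k$ runs over $1,2,4,\dots$. After division by $T$, the piece indexed by $k$ satisfies the hypotheses of Lemma 2 with that $k$ and with $\sigma=\sigma_{n-1}$. The last piece satisfies them with $k=k_n$. There are $O(\ell)$ pieces. Using (8) and Lemma 2 with $B=1$,
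$$\frac1T\sum_vF_n(v)\lesssim\gamma_n-\gamma_{n+1}+\frac1n+\ell\Big(\delta_n+N^{-2}+\frac1{k_n}+\sum_{k<k_n}\frac{\gamma_{n+k}-\gamma_{n+2k}}k\Big).$$
For each $k$, telescoping gives $\sum_n(\gamma_{n+k}-\gamma_{n+2k})\le k$. Summing over $n$ and using (7) proves (12).

**Step 4: choosing $T$.** Carry out Steps 2 and 3 for $T_i=2^ic$, where $1\le i\le i^*=\lceil\log_2(N^2/c)\rceil$. For fixed $n$, call the results $b_i(v)$ and $F_{n,i}(v)$. Put $T_0=c$ and $b_0(v)=1$. By (6), inequality (11) holds for $i=0$ too.

Call $(v,t)$ *exceptional* if $\xi_t(v)\ge NW(v)$, or if for some $0\le i\le i^*$,
$$t\ge b_i(v)\quad\text{and}\quad W(v,\ b_i(v)\le\tau\le t)<W(v)/N.$$
Each of these $i^*+2$ conditions holds for $(V_n,\tau)$ with probability at most $1/N$. For the first, use $\sum_v\xi_S(v)\le1$. Since $h\le2$, exceptional pairs contribute $O(\ell)$ to the sum in the lemma.

If $(v,t)$ is not exceptional, then (11) and $T_{i^*}\ge N^2$ force $t<b_{i^*}(v)$. Let $i\ge1$ be least with $t<b_i(v)$. Apply (10) at $i$ and (11) at $i-1$:
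$$h\big(\xi_t(\cdot|v),W(\cdot|v)\big)=\frac{\Delta_v(\xi_t(v,\cdot))}{\xi_t(v)}\le\frac{2F_{n,i}(v)}{T_i\,W(v,\ b_{i-1}(v)\le\tau\le t)}.$$
For any $b$, the sum of $W(v,\tau=t)/W(v,b\le\tau\le t)$, over those $t$ for which the denominator is at least $W(v)/N$, is at most $1+\log N$. So the remaining pairs contribute at most
$$2(1+\log N)\sum_{i=1}^{i^*}\frac1{T_i}\sum_{n\le N}\sum_vF_{n,i}(v)\lesssim\ell^4G.\qquad∎$$

Lemma 3 does not yet bound the loss. The predictor $\xi_\tau$ depends on $\tau$, and so does the true answer, so small deviations might consistently point the wrong way. The next lemma controls this dependence. Suppressing $n$, write
$$p=W(\cdot|V_n),\qquad p_\tau=\xi_\tau(\cdot|V_n).$$

**Lemma 4.** *For each $n\le N$ there are a function $Z$ of $(V_n,\tau)$, a probability vector $g$ determined by $(V_n,Z)$, and an event $\mathcal B$ of probability at most $2/N$, such that $g=p$ on $\mathcal B$ and $p_\tau\ge g/(1+1/N)$ outside $\mathcal B$. With $f=W(A_n=\cdot|V_n,Z)$, they satisfy*
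$$\sum_{n\le N}\mathbb E\,[h(f,p)+h(g,p)]\lesssim\ell^4G.$$

*Proof.* For each $v$, divide the stages into intervals according to the nondecreasing ratio $\xi_t(v)/W(v)$. Two extreme intervals contain the ratios below $c/N$ and those above $N$. Divide the rest into $O(N\ell)$ intervals, on each of which the ratio varies by a factor of at most $1+1/N$.

Let $Z$ be the interval containing $\tau$, and let $\mathcal B$ be the event that it is extreme. The lower extreme has probability at most $1/N$ by (6). So does the upper one, because $\sum_v\xi_S(v)\le1$.

Outside $\mathcal B$, let $g=\xi_t(\cdot|V_n)$ for the first $t$ in $Z$. Monotonicity of $\xi_t$ gives $p_\tau\ge g/(1+1/N)$, and hence $\|p_\tau-g\|_1\le2/N$. The bound for $h(g,p)$ now follows from Lemma 3. The bound for $h(f,p)$ follows from (7) and Lemma 2, applied with $\rho=W$, $\sigma=\tau$, $k=k_n$ and $B=O(N\ell)$. ∎

### 3.4. Logarithmic loss: proof of Theorem 1

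We first show that every schedule satisfies
$$\sum_{n\le N}\mathbb E\log\frac{p(A_n)}{p_\tau(A_n)}\lesssim\ell^5G.\tag{13}$$
Put $\eta=c/N^3$ and $\hat g=(1-\eta)g+\eta p$. Evaluating all vectors at $A_n$,
$$\log\frac p{p_\tau}=\log\frac p{p_\tau+\eta p}+\log\Big(1+\eta\frac p{p_\tau}\Big).\tag{14}$$

Consider the second term. We have $p/p_\tau=Y_1Y_2$, where
$$Y_1=W(D_n)/\xi_\tau(D_n),\qquad Y_2=\xi_\tau(V_n)/W(V_n).$$
Here $\mathbb EY_2\le1$. By (6), $\mathbb EY_1^{1/2}\le c^{-1/2}\int_0^1x^{-1/2}dx=2c^{-1/2}$. Using $\log(1+x)\le3x^{1/3}$ and Hölder's inequality, the second term has expectation at most $3(4\eta/c)^{1/3}\le5/N$.

Outside $\mathcal B$, the first term of (14) is at most $\log(p/\hat g)+1/N$. On $\mathcal B$ it is at most $\log(1/\eta)\le3\ell$, and there $\hat g=p$. Conditioning on $(V_n,Z)$ therefore gives
$$\mathbb E\log\frac{p(A_n)}{p_\tau(A_n)}\le\mathbb E\sum_af(a)\log\frac{p(a)}{\hat g(a)}+O(\ell/N).\tag{15}$$

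For $x\ge0$ and $y\ge\eta$, put $u=|\sqrt x-1|$ and $z=|\sqrt y-1|$. Then
$$x\log(1/y)+y-1\lesssim\ell\,(u^2+z^2).\tag{16}$$
If $1/4\le y\le4$, write the left side as $(y-1-\log y)+(x-1)\log(1/y)$, which is $O(z^2+(u^2+2u)z)$ with $z\le1$. Otherwise use $z\ge1/2$, $y\le4z^2$, $x\le2u^2+2$ and $\log(1/y)\le3\ell$.

Apply (16) with $x=f(a)/p(a)$ and $y=\hat g(a)/p(a)$, multiply by $p(a)$, and sum. Where $p(a)=0$ we have $f(a)=0$, and the leftover $\hat g(a)$ is a term of $h(\hat g,p)$. We obtain
$$\sum_af(a)\log\frac{p(a)}{\hat g(a)}\lesssim\ell\,[h(f,p)+h(\hat g,p)].$$
By convexity $h(\hat g,p)\le h(g,p)$. So (15) and Lemma 4 prove (13).

The weighted error $\sum_tw_t\mathcal E_N(\xi_t,\pi_t)$ equals $R_W$ plus the left side of (13). Also $\Lambda$ is a learner, so $\mathbb E[-\log\Lambda(D_N)]\ge\sum_{n\le N}H_n$. This says that $R_W\le\sum_tw_tR_N(\Lambda,\pi_t)$. Hence, for an absolute integer constant $C_0$,
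$$\sum_tw_t\Big[\mathcal E_N(\xi_t,\pi_t)-(1+C_0\ell^5\beta_r)R_N(\Lambda,\pi_t)-C_0\ell^5r\Big]\le0.\tag{17}$$

Apply Lemma 1 with $m=r$ and $\ell=(\kappa+1)\log N$. Let $\Phi_s$ be the bracket in (17), computed from $\xi_s$ and from rational approximations $\Lambda_s\uparrow\Lambda$. It is defined once these are positive on all samples from $\pi$ of length at most $N$. Replacing $\Lambda$ by $\Lambda_s$ only decreases the bracket, so the hypothesis of the lemma holds.

We conclude that there is a constant $C_1$ such that, for all $N\ge2$, $r\le N$ and simple $\pi$,
$$\mathcal E_N(\xi,\pi)\le R_N(\Lambda,\pi)+C_1\big(r+\beta_rR_N(\Lambda,\pi)\big)\log^5N.\tag{18}$$

By continuity, (18) holds for every finitely supported source. Now let $\pi$ be arbitrary, with $R_N(\Lambda,\pi)<\infty$. Let $\pi_F$ be $\pi$ conditioned on a finite set $F$, and let $F$ increase to the support of $\pi$. Fatou's lemma gives $\mathcal E_N(\xi,\pi)\le\liminf\mathcal E_N(\xi,\pi_F)$. With $x_q=\pi(F|Q=q)$,
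$$R_N(\Lambda,\pi_F)=\frac1{\pi(F)^N}\,\mathbb E_\pi\Big[\mathbf 1_{F^N}\log\frac{\prod_n\pi(A_n|Q_n)}{\Lambda(D_N)}\Big]+\frac N{\pi(F)}\sum_q\pi(q)\,x_q\log\frac1{x_q}.$$
This tends to $R_N(\Lambda,\pi)$ by dominated convergence. So (18) holds for every source.

Finally, $R_N(\Lambda,\pi)\le R$. Taking $r=\min(N,\lfloor\sqrt R\rfloor+1)$ gives (3). ∎

### 3.5. Classification: proof of Theorem 2

Consider a schedule whose sources have binary answers. Then $R_W\le N\log2$, so $r=\lceil\sqrt N\rceil$ gives $G\lesssim\sqrt N$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_{n\le N}\mathbb E|f(1)-g(1)|\lesssim\ell^2N^{3/4}.$$

The function $\varphi_n$ has Lipschitz constant $\sqrt n$. So replacing $p_\tau$ by $g$ in the guessing rule changes the expected total number of mistakes by $O(\sqrt N)$.

Given $(V_n,Z)$, the rule that uses $g$ errs with probability at most
$$\min(f(0),f(1))+2|f(1)-g(1)|+n^{-1/2}.$$
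To see this when $f(1)\ge1/2$, note that the excess over $f(0)$ is $(2f(1)-1)(1-\varphi_n(g(1)))$. It vanishes unless $2g(1)-1<n^{-1/2}$. The other case is symmetric. By concavity, $\mathbb E\min(f(0),f(1))\le\mathbb E\min(p(0),p(1))$.

Now attach to each $t$ any program $\Gamma_t$ of length at most $m$, and put $p'=W(A_n=\cdot|V_n,\Gamma_\tau)$. The program $\Gamma_\tau$ errs at step $n$ with probability at least $\mathbb E\min(p'(0),p'(1))$. Moreover
$$\sum_{n\le N}\mathbb E|p(1)-p'(1)|\le\sum_{n\le N}\sqrt{I(A_n;\Gamma_\tau|V_n)}\le\sqrt{N\,H(\Gamma_\tau)}\le\sqrt{N(m+1)}.$$
Combining these bounds, for an absolute integer constant $C_2$,
$$\sum_tw_t\Big[M_N(\xi_t,\pi_t)-\min_{|\Gamma|\le m}M_N(\Gamma,\pi_t)-\sqrt{N(m+1)}-C_2\ell^2N^{3/4}\Big]\le0.$$

Let $\Phi_s$ be this bracket computed from $\xi_s$, counting a program as wrong unless it gives the right answer within $s$ steps. This time limit only decreases the bracket. For sources with other answers put $\Phi_s=0$; these are never accepted in the process of Lemma 1, so only schedules with binary answers arise in its proof.

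That lemma now gives (4) for simple sources and $|\Gamma|\le N$. For longer programs (4) is trivial. Both sides of (4) are continuous in $\pi$ in total variation, so it holds for every source with binary answers. ∎

## 4. COMPARISON OF THE TWO SOLUTIONS

### 4.1. What the first solution learns

Let $\mathcal C$ be a class of functions from questions to $\{0,1\}$, of VC dimension $d\ge1$. Suppose it has a computable empirical risk minimizer. By this we mean a program $\Gamma$ that outputs the value at $Q_n$ of a member of $\mathcal C$, chosen from $D_{n-1}$ alone, with the fewest errors on $D_{n-1}$.

For a source with binary answers, let $\epsilon_{\mathcal C}$ be the infimum of the error probabilities of members of $\mathcal C$. We use two standard bounds [16]. An empirical risk minimizer based on $n$ examples has expected error at most $\epsilon_{\mathcal C}+O(\sqrt{d/n})$. If the answers are given by a member of $\mathcal C$, its expected error is $O(d\log(n+1)/n)$.

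**Corollary.** *For such a class and every source with binary answers,*
$$M_N(\xi,\pi)\le N\epsilon_{\mathcal C}+O\big(\sqrt{N(d+|\Gamma|)}+N^{3/4}\log^2N\big).$$
*If the answers are given by a member of $\mathcal C$, then*
$$\mathcal E_N(\xi,\pi)=O\big((d+|\Gamma|)\log^7N\big).$$
*In that case the same bound holds for the expected number of mistakes made by guessing the most probable answer. The constants depend only on the reference machine.*

*Proof.* The first statement follows from Theorem 2. In the noiseless case, $M_N(\Gamma,\pi)=O(d\log^2N)$. Let $\lambda$ give probability $n/(n+1)$ to the $n$th guess of $\Gamma$, and $1/(n+1)$ to the other answer. Then
$$R_N(\lambda,\pi)\le(M_N(\Gamma,\pi)+1)\log(N+1),\qquad K(\lambda)=O(|\Gamma|).$$
Apply Theorem 1. Each wrong guess of the most probable answer costs at least $\log2$ in logarithmic loss. ∎

### 4.2. What the second solution does not learn

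A class has *infinite Littlestone dimension* [17] if for every $L$ there are questions $q(x)$, indexed by binary strings $x$ of length less than $L$, with the following property. For each $\theta\in\{0,1\}^L$, some member of the class has value $\theta_j$ at $q(\theta_1\cdots\theta_{j-1})$ for all $j\le L$.

Thresholds on the natural numbers have this property, by binary search. They also have VC dimension 1 and a computable empirical risk minimizer.

**Theorem 3.** *Let $\mathcal C$ have infinite Littlestone dimension. Let $N\ge1$ and $\epsilon>0$, and let $\psi_1,\dots,\psi_N:[0,1]\to[0,1]$ be continuous. There is a simple source $\pi$, with answers given by a member of $\mathcal C$, such that*
$$\mathcal E_N(\zeta,\pi)\ge N(\log2-2\epsilon).$$
*For the same source and every $n\le N$, guessing 1 with probability $\psi_n(\zeta(1|V_n))$, and otherwise 0, is wrong with probability at least $1/2-\epsilon$.*

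Livni and Moran [18] found a related limitation of PAC-Bayes bounds for thresholds. The random path used below is the usual device for lower bounds in online learning [19].

*Proof.* Choose $\theta$ uniformly from $\{0,1\}^L$. Put $q_j=q(\theta_1\cdots\theta_{j-1})$ and $\chi_j=2\theta_j-1$. Let $\pi_\theta$ be the law of $(q_j,\theta_j)$ for a uniformly chosen $j$.

Work in the Hilbert space with inner product $\langle y,z\rangle=\sum_i\alpha_iy(i)z(i)$. For a sequence $D$ of fewer than $N$ examples with binary answers, define
$$y_D(i)=\prod_{(q,a)\text{ in }D}O_i(a|q),\qquad u_j(i)=O_i(1|q_j),\qquad z_j(i)=\sum_aO_i(a|q_j).$$
These vectors have norm at most 1, and
$$\zeta(1|D,q_j)=\langle y_D,u_j\rangle/\langle y_D,z_j\rangle.$$
One of the $O_i$ is a fair coin. So the denominator is at least some $z_0>0$ that depends on $N$ but not on $L$, $\theta$ or $D$.

Let $\psi$ be one of the $\psi_n$ or the identity. On the compact set $\{0\le u\le z,\ z_0\le z\le1\}$, approximate $\psi(u/z)-1/2$ to within $\epsilon/2$ by a polynomial $\sum b_{km}u^kz^m$. Given $D$, the probability of a correct guess on a new example from $\pi_\theta$ is
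$$\frac12+\frac1L\sum_j\chi_j\Big(\psi(\zeta(1|D,q_j))-\frac12\Big)\le\frac12+\frac\epsilon2+\sum_{k,m}|b_{km}|\,\Big\|\frac1L\sum_j\chi_j\,u_j^{\otimes k}\otimes z_j^{\otimes m}\Big\|.$$
Here we wrote each monomial as an inner product with $y_D^{\otimes(k+m)}$. The bound no longer involves $D$.

The vectors $u_j,z_j$ depend only on $\theta_1,\dots,\theta_{j-1}$. The terms inside each norm are thus martingale differences, and its expected square is at most $1/L$. The polynomials do not depend on $L$. So for large $L$, some $\theta$ makes the final sum less than $\epsilon/2$ for all $N+1$ choices of $\psi$.

This proves the statement about guesses. The identity function gives $\mathbb E\,\zeta(A_n|V_n)\le1/2+\epsilon$. By Jensen's inequality, each question then contributes at least $\log2-2\epsilon$ to $\mathcal E_N(\zeta,\pi_\theta)$. ∎

### 4.3. The advantage of the first solution

On noiseless thresholds, the worst-case total error of the first solution is $O(\log^7N)$. That of the second is at least $N\log2$, the error of tossing a coin. This does not contradict the theorem of [1], because the thresholds in Theorem 3 have long descriptions.

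Informally, an operator must pay for every bit needed to locate the threshold. A joint model has already paid for most of those bits in describing the questions. The regularities among the questions are used after all.

Our upper bounds concern expected totals over the first $N$ questions, and we claim no corresponding bound at each individual question. Unlike Solomonoff's bound for a computable source, they grow with $N$. We do not know the best possible lower order terms in (3) and (4).
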